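# Online Gradient Descent on Hidden-Convex Losses via Convex Integration: Density of Compatible Maps, Polynomial Regret, and a No-Regret Softmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online gradient descent (OGD) on losses that become convex after a reparameterization $q$. Barakat et al. [1] proved $O(\sqrt T)$ regret when $q$ is smooth and Hessian-compatible, and found an incompatible map of the square on which the regret is linear. We ask whether this geometric barrier survives a small change in the values of $q$, and show that it never does. In every dimension, every smooth diffeomorphism from an open convex set onto a bounded open convex set is a uniform limit of *exactly* compatible $C^1$ diffeomorphisms on which OGD has sublinear regret. No parameters are added. On the cube, which covers the counterexample of [1], the approximating maps can be taken in $C^{1,\alpha}$ for any $\alpha<1/4$, and the regret exponent is arbitrarily close to $4/5$ in every dimension. We also construct a map that agrees with softmax to any prescribed relative accuracy and on which unconstrained OGD has regret exponent arbitrarily close to $8/9$. The proofs adapt the convex integration method of Nash and Kuiper.

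## 1 Introduction

A hidden-convex loss has the form $h\circ q$, where $h$ is convex and $q$ is a change of variables. The behavior of OGD on such losses depends on $q$. If $(J_qJ_q^\top)^{-1}$ is the Hessian of a regularizer $R$, then gradient flow in the parameters is mirror flow in the hidden variables [2], and OGD has sublinear regret [1, 3]. This condition is called Hessian compatibility. Barakat et al. [1] showed that it cannot simply be dropped. For

$$q(x_1,x_2)=\bigl(x_1,\;x_2-x_1(1-x_1)x_2(1-x_2)\bigr)\quad\text{on }[0,1]^2,\tag{1}$$

an adversary forces regret at least $cT-C/\eta$ for every small stepsize $\eta$.

Compatibility looks very restrictive. It makes $q$ an isometry from Euclidean space to the metric $\nabla^2R$, which must therefore be both Hessian and flat. It imposes $d(d+1)/2$ equations on $d+1$ functions, and the examples in [1, 3] are coordinatewise maps up to linear changes of variables. One would expect a typical model to be far from every compatible one. This leads to our question:

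> *How much must the values of a reparameterization be changed before OGD has no regret on it?*

We show that an arbitrarily small change suffices.

### 1.1 Main contributions

- **Density of compatible maps.** Every smooth reparameterization is uniformly close to a compatible $C^1$ one, between the same open convex domains, on which OGD has regret $o(T)$ (Theorem 1). The regularizer can also be prescribed approximately. As a result, gradient flow with $d$ parameters simulates any smooth strongly convex mirror flow on a bounded $d$-dimensional domain, with an error that stays small for all time.

- **A regret exponent independent of the dimension.** On the cube, we construct compatible $C^{1,\alpha}$ approximations with regret $O(T^{1/(1+\alpha)})$ for every $\alpha<1/4$ (Theorem 2). The same holds for any pair of convex bodies if the parameter set may move slightly. If the map may depend on the horizon, it can be taken $C^\infty$, and the limiting exponent improves from $4/5$ to $5/7$.

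- **A no-regret softmax.** Softmax on three or more outcomes is incompatible. Changing each probability by a factor of at most $e^{\varepsilon}$ makes it compatible and gives unconstrained OGD a polynomial sublinear regret bound (Theorem 3).

### 1.2 Related Work

**Reparameterized mirror descent.** Amid and Warmuth [2] identified the compatibility identity. Ghai, Lu, and Hazan [3] derived $O(T^{2/3})$ regret from it, and [1] improved this to $O(\sqrt T)$. Li, Wang, Lee, and Arora [4] realized general mirror flows as gradient flows using Nash's smooth embedding theorem, which increases the number of parameters. Our maps are bijective and stay close to a prescribed model.

**Potentials and circulation.** Ahunbay [5] and Soleymani, Farina, and Jaillet [6] showed that OGD competes with gradient vector fields and fails against fields with circulation. Our regret estimates use their telescoping argument at lower regularity. The new part is the construction of the maps.

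**Convex integration.** Removing a metric defect by successive fast oscillations is the method of Nash [7] and Kuiper [8]. A $C^1$ version with a symplectic constraint appears in [9]. For isometric immersions in codimension one, the Hölder exponents $\alpha<1/(1+d+d^2)$ of [10] were improved to $\alpha<1/(1+d^2-d)$ in [11], and further in [12]. These theorems concern a different equation and need a normal direction, which a diffeomorphism of $\mathbb R^d$ lacks. We let the regularizer play that role. We borrow the cancellation of oscillating errors by a symmetric gradient from [11], and partitions of unity split into parity classes from [13]. To our knowledge, convex integration has not previously been applied to Hessian compatibility.

## 2 Hidden-Convex Losses and Compatible Reparameterizations

**Online regret minimization.** Let $q:\mathcal X\to\mathcal Y$ be a $C^1$ diffeomorphism between subsets of $\mathbb R^d$, with $\mathcal Y$ convex. A diffeomorphism between compact sets is understood to extend to one between neighborhoods. An adaptive adversary chooses differentiable convex functions $h_t$ on $\mathcal Y$ with $|\nabla h_t|\le1$. With $\ell_t=h_t\circ q$, the iterates and regret of OGD are

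$$x_{t+1}=\Pi_{\mathcal X}\bigl(x_t-\eta\nabla\ell_t(x_t)\bigr),\qquad \mathrm{Reg}_T=\sum_{t=1}^T h_t(q(x_t))-\inf_{u\in\mathcal Y}\sum_{t=1}^Th_t(u).$$

For compact $\mathcal X$, the map $\Pi_{\mathcal X}$ returns any nearest point. For open $\mathcal X$, we omit the projection and prove that the iterates remain feasible.

**Compatibility.** We call $q$ *compatible* if some $R\in C^2(\mathcal Y)$ satisfies

$$J_q^\top\,\nabla^2R(q)\,J_q=I.$$

This is the identity in Assumption 1 of [1], stated for $C^1$ maps. For a comparator $u\in\mathcal Y$, define

$$V_u(x)=J_q(x)^{-1}(q(x)-u),\qquad W_u(x)=D_R(u\|q(x)),$$

where $D_R$ is the Bregman divergence. For any $q$ and $R$, convexity of $h_t$ and the chain rule give

$$h_t(q(x))-h_t(u)\le\langle\nabla\ell_t(x),V_u(x)\rangle,\qquad \nabla W_u=\bigl(J_q^\top\nabla^2R(q)J_q\bigr)V_u.\tag{2}$$

In particular, $V_u=\nabla W_u$ under compatibility.

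**Additional notation.** The symbol $|\cdot|$ denotes the Euclidean or operator norm. Smooth means $C^\infty$. The class $C_b^\infty$ consists of smooth fields on $\mathbb R^d$ that are bounded together with each of their derivatives.

## 3 Density of Compatible Reparameterizations

### 3.1 Approximation Theorem

**Theorem 1 (Compatible maps are dense).** *Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ be open and convex, with $\mathcal Y$ bounded. Let $q:\mathcal X\to\mathcal Y$ be a smooth diffeomorphism and let $\varepsilon:\mathcal X\to(0,1]$ be continuous.*

*(a) Suppose $R$ is smooth and $J_q^\top\nabla^2R(q)J_q\succ I$. Then there is a compatible $C^1$ diffeomorphism $\tilde q:\mathcal X\to\mathcal Y$, with regularizer $\tilde R$, such that*

$$|\tilde q-q|\le\varepsilon,\qquad |\tilde R-R|+|\nabla\tilde R-\nabla R|\le\varepsilon\circ q^{-1}.$$

*(b) Such an $R$ always exists, and it can be chosen so that the following holds. For every $x_1\in\mathcal X$ there are stepsizes $\eta_T$ for which OGD on $(h_t\circ\tilde q)$ stays in $\mathcal X$ for all large $T$ and has regret $o(T)$, uniformly over the losses.*

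**Example 1 (Mirror flow without extra parameters).** Let $\nabla^2R\succ I$, which any strongly convex regularizer satisfies after scaling. Apply (a) with $q=\mathrm{id}$ and constant $\varepsilon$. Along the gradient flow of $(h_t\circ\tilde q)$, the point $y=\tilde q(x)$ satisfies $\frac{d}{dt}\nabla\tilde R(y)=-\nabla h_t(y)$. Hence

$$\Bigl|\nabla R(y(t))-\nabla R(y(0))+\int_0^t\nabla h_s(y(s))\,ds\Bigr|\le2\varepsilon$$

for as long as the flow exists. This covers curved geometries, such as that of the von Neumann entropy on density matrices.

**Remark 1 (The Jacobians cannot be close).** Suppose $q$ is smooth and every $V_u$ is a gradient. Taking differences in $u$ shows that $J_q^{-\top}=J_p$ for some map $p$, and that $J_q^{-1}q$ is a gradient. Then $J_q^\top p=\nabla\langle p,q\rangle-J_q^{-1}q$ equals $\nabla(R\circ q)$ for some $R$. Thus $p=\nabla R(q)$, and $q$ is compatible. For an incompatible $q$, some $V_u$ therefore has nonzero circulation on a loop. This persists under $C^1$-small perturbations, so uniform approximation cannot be strengthened to $C^1$ approximation.

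### 3.2 Proof Sketch of Theorem 1

We look for $\tilde q=q\circ\varphi^{-1}$ and $\tilde R=R+f\circ q^{-1}$, with $\varphi$ near the identity and $f$ small. Put

$$g=J_q^\top\nabla^2R(q)J_q,\qquad \Gamma^k_{ij}=(J_q^{-1}\partial_i\partial_jq)_k,\qquad Hf=\nabla^2f-\sum_k\Gamma^k\partial_kf.$$

The chain rule gives $Hf=J_q^\top\,\nabla^2(f\circ q^{-1})(q)\,J_q$. Define the *defect*

$$E(\varphi,f)=g+Hf-J_\varphi^\top J_\varphi.\tag{3}$$

At $x=\varphi(z)$ we then have

$$J_{\tilde q}^\top\nabla^2\tilde R(\tilde q)J_{\tilde q}=I+\bigl(J_\varphi^{-\top}E\,J_\varphi^{-1}\bigr)(z).\tag{4}$$

It suffices to solve $E=0$, starting from $E(\mathrm{id},0)=g-I\succ0$.

To reduce the defect, we stretch and compress space in one direction by a rapidly oscillating factor $P>0$ of mean one. Points barely move, but the metric $J_\varphi^\top J_\varphi$ grows on average, because $P^2$ has mean greater than one. The oscillating part of this growth is, to leading order, the Hessian of a function with small gradient, and we absorb it into $f$. The net effect is to subtract a rank-one term from $E$. Repeating this removes the whole defect. Appendix A gives the proof.

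## 4 Regret Analysis of OGD under Hölder Reparameterizations

### 4.1 Regret Bound

**Theorem 2 (Polynomial regret).** *Let $q:\mathcal X\to\mathcal Y$ be a smooth diffeomorphism between compact convex sets with nonempty interiors. Fix $0<\alpha<1/4$ and $\varepsilon>0$.*

*(a) There are a compact set $\tilde{\mathcal X}$ and a compatible $C^{1,\alpha}$ diffeomorphism $\tilde q:\tilde{\mathcal X}\to\mathcal Y$ with $|\tilde q^{-1}-q^{-1}|\le\varepsilon$, on which OGD with $\eta=T^{-1/(1+\alpha)}$ satisfies*

$$\mathrm{Reg}_T\le C\,T^{1/(1+\alpha)}.$$

*(b) For each $T$ there is a smooth diffeomorphism $q_T:\mathcal X_T\to\mathcal Y$ with $|q_T^{-1}-q^{-1}|\le\varepsilon$, on which OGD with $\eta=T^{-(1+\alpha)/(1+3\alpha)}$ satisfies*

$$\mathrm{Reg}_T\le C\,T^{(1+\alpha)/(1+3\alpha)}.$$

*(c) If $\mathcal X=\mathcal Y=[0,1]^d$, one can take $\tilde{\mathcal X}=\mathcal X_T=[0,1]^d$.*

*The constant $C$ depends on $q,\alpha,\varepsilon$, but not on $T$, the initialization, or the losses.*

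In general, $\tilde{\mathcal X}$ is within Hausdorff distance $\varepsilon$ of $\mathcal X$ but need not be convex. On the cube, the domains and the algorithm are exactly those of [1], and $|\tilde q-q|\le\mathrm{Lip}(q)\,\varepsilon$.

For example, take the stepsize $\eta=T^{-0.81}$. An adversary can force regret $\Omega(T)$ on the map (1). Yet an arbitrarily close diffeomorphism of the same square, independent of $T$, has regret $O(T^{0.81})$ against every adversary.

### 4.2 Proof Sketch of Theorem 2

Removing rank-one terms one at a time raises the frequency at each term, so the resulting Hölder exponent would deteriorate with $d$. Our key observation is that stretches in orthogonal directions do not interact. A constant positive defect can therefore be removed all at once, at a single frequency, by oscillating along its eigenvectors.

Suppose the defect has size $\delta$ and varies at frequency $\mu$. We freeze its eigenvectors on cells of side $1/(\sigma\mu)$ and oscillate at frequency about $\sigma^2\mu$. Keeping the defect close to a multiple of $\mathrm{diag}(1,\dots,d)$ ensures that neighboring cells have nearly the same eigenvectors. Two overlapping waves are then nearly orthogonal or nearly parallel. In the first case their interaction is small, and in the second an explicit corrector cancels it.

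Each stage multiplies the amplitude $\sqrt\delta$ by about $\sigma^{-1/2}$ and the frequency by $\sigma^2$. The iteration therefore converges in $C^{1,\alpha}$ when $2\alpha<1/2$. Stopping it early gives (b). It also respects reflections in the faces of the cube, which gives (c). Appendix B gives the proof.

## 5 Regret Analysis of OGD for a Perturbed Softmax

Let $\mathcal X=\{x\in\mathbb R^n:\sum_ix_i=0\}$ and let $\mathcal Y$ be the open probability simplex, both viewed in dimension $d=n-1$. Softmax is the diffeomorphism $q_i(x)=e^{x_i}/\sum_je^{x_j}$. It is incompatible for $n\ge3$ (Appendix C).

**Theorem 3 (A no-regret softmax).** *For every $n\ge3$, $0<\alpha<1/4$ and $\varepsilon>0$, there is a compatible diffeomorphism $\tilde q:\mathcal X\to\mathcal Y$ of class $C^{1,\alpha}$ such that*

$$e^{-\varepsilon}\le\tilde q_i(x)/q_i(x)\le e^{\varepsilon}\qquad\text{for all }x\text{ and }i.$$

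*Unconstrained OGD on $(h_t\circ\tilde q)$, with $x_1=0$ and $\eta=T^{-2/(2+\alpha)}$, has regret $O(T^{2/(2+\alpha)}\log T)$.*

The Jacobian of softmax degenerates at infinity. However, when $R$ is the log-barrier, the coefficients $g$ and $\Gamma$ in (3) stay bounded with all their derivatives. The construction of Section 4 therefore applies on the whole space. The exponent is larger because $V_u$ is now unbounded.

## 6 Conclusion and Future Work

The geometric barrier for OGD is stable in the $C^1$ topology, but an arbitrarily small change in the values of the model removes it. No approximate knowledge of those values can certify that OGD will fail.

These results concern the design of the parameterization: the construction uses $q$, although the learner does not. Our constants are large and depend on the dimension and on $\varepsilon$. We do not claim that the exponents are optimal. In particular, we do not know whether compatible maps with Lipschitz Jacobian are dense, which would give $O(\sqrt T)$ regret. A polynomial rate with unchanged parameter set for general convex bodies also remains open.

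## A Proofs for Section 3

In the lemmas below, $g$ and $\Gamma^1,\dots,\Gamma^d$ are arbitrary smooth symmetric matrix fields on an open set $\Omega\subseteq\mathbb R^d$, and $E$ is given by (3). A *pair* $(\varphi,f)$ consists of a smooth map $\varphi:\Omega\to\mathbb R^d$ with invertible Jacobian and a smooth function $f$.

We use the standard fact that a proper local diffeomorphism of an open convex set into itself is a covering map, and hence a diffeomorphism.

### A.1 Reducing the defect

**Lemma 1 (One oscillation).** *Let $(\varphi,f)$ be a pair, $a\in C_c^\infty(\Omega)$, and $\xi$ a unit vector. Put $b=|J_\varphi^{-\top}\xi|$ and $\nu=J_\varphi^{-\top}\xi/b$. For large $\lambda$ there is a pair $(\varphi',f')$, equal to $(\varphi,f)$ outside $\operatorname{supp}a$, such that, uniformly,*

$$E(\varphi',f')=E(\varphi,f)-a^2\xi\xi^\top+O(\lambda^{-1}),$$

$$|\varphi'-\varphi|+|f'-f|+|\nabla f'-\nabla f|=O(\lambda^{-1}),$$

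$$J_{\varphi'}=\bigl(I+(P-1)\nu\nu^\top\bigr)J_\varphi+O(\lambda^{-1}),$$

*where $P$ is a positive function with $|\log P|\le\sqrt2\,|a|b$.*

*Proof.* For $|\rho|<1$, consider the Poisson kernel

$$P(\rho,\theta)=\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2}=1+2\sum_{k\ge1}\rho^k\cos k\theta.$$

Its mean in $\theta$ is $1$, and the mean of its square is $\overline{P^2}=1+2\rho^2/(1-\rho^2)$. Let $U_1,U_2$ be the periodic, mean-zero solutions of

$$\partial_\theta U_1=P-1,\qquad \partial_\theta^2U_2=P^2-\overline{P^2}.$$

Both are smooth and vanish at $\rho=0$. In $\theta$, the function $U_1$ is odd and $U_2$ is even.

Take $\rho=ab/\sqrt{2+a^2b^2}$ and $\theta=\lambda\,\xi\cdot(z-z_0)$, with any $z_0$. Then $\overline{P^2}=1+a^2b^2$, and

$$|\log P|\le2\operatorname{artanh}|\rho|=2\operatorname{arsinh}(|a|b/\sqrt2)\le\sqrt2|a|b.$$

Set

$$\varphi'=\varphi+\frac{U_1(\rho,\theta)}{\lambda b}\,\nu,\qquad f'=f+\frac{U_2(\rho,\theta)}{\lambda^2b^2}.\tag{5}$$

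The second estimate is immediate. The third follows from $\nu^\top J_\varphi=\xi^\top/b$, and it shows that $J_{\varphi'}$ is invertible for large $\lambda$. Finally,

$$J_{\varphi'}^\top J_{\varphi'}=J_\varphi^\top J_\varphi+b^{-2}(P^2-1)\,\xi\xi^\top+O(\lambda^{-1}),$$

$$Hf'=Hf+b^{-2}(P^2-1-a^2b^2)\,\xi\xi^\top+O(\lambda^{-1}).$$

Subtracting gives the first estimate. ∎

**Lemma 2 (One stage).** *There is a continuous increasing function $\omega$, depending only on $d$ and with $\omega(0)=0$, for which the following holds. Let $(\varphi,f)$ be a pair with defect $E\succ0$, and put $e=|J_\varphi^{-1}|\,|E|^{1/2}$. For every continuous $\tau>0$ there is a pair $(\varphi',f')$ such that, pointwise,*

$$0\prec E(\varphi',f')\preceq\tau I,\qquad|\varphi'-\varphi|+|f'-f|+|\nabla f'-\nabla f|\le\tau,$$

*and $J_{\varphi'}=LJ_\varphi$ with $|L^{\pm1}-I|\le\omega(e)$.*

*Proof.* Decrease $\tau$ so that $\tau I\preceq E$, and let $A=E-\frac\tau2I$. Choose a locally finite family $\chi_m\in C_c^\infty(\Omega)$ with $\sum_m\chi_m^2=1$, and points $z_m$, such that

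$$|A(z)-A(z_m)|\le\tau(z)/8\quad\text{on }\operatorname{supp}\chi_m.$$

Since $\Omega$ has covering dimension $d$, we can arrange that each point lies in at most $d+1\le2^d$ supports. Diagonalize $A(z_m)=\sum_{i=1}^da_{mi}^2\xi_{mi}\xi_{mi}^\top$. On $\operatorname{supp}\chi_m$ we have $a_{mi}^2\le|E|$.

Enumerate the indices $(m,i)$ and apply Lemma 1 successively with $a=\chi_ma_{mi}$ and $\xi=\xi_{mi}$. Choose the frequencies so large that the errors in its first two estimates sum to at most $\tau/8$. By local finiteness the result is a pair. Its defect is within $\tau/4$ of $\frac\tau2I$.

At most $N=d2^d$ steps affect a given point. Suppose the Jacobian there before a step is $LJ_\varphi$. Then $|a|b\le|L^{-1}|e$. Since $e>0$ and $\sqrt2<2$, for a large enough frequency the step multiplies the Jacobian by a matrix $M$ with

$$|M^{\pm1}-I|\le\exp(2|L^{-1}|e)-1.$$

We may therefore take $\omega=\omega_N$, where $\omega_0=0$ and $1+\omega_{j+1}=(1+\omega_j)\exp\bigl(2(1+\omega_j)e\bigr)$. ∎

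### A.2 Proof of Theorem 1

**Step 1: Part (a).** Choose a continuous $\tau>0$ on $\mathcal X$ such that:

- $\tau(z)\le\frac12\min\{1,\operatorname{dist}(z,\mathbb R^d\setminus\mathcal X)\}$;
- $(1+|J_q(z)^{-1}|)\,\tau(z)\le\varepsilon(z)$;
- $|x-z|\le\tau(z)$ implies $|q(x)-q(z)|\le\varepsilon(x)$.

Starting from $(\varphi_0,f_0)=(\mathrm{id},0)$, apply Lemma 2 repeatedly with tolerances $\tau_k\le2^{-k-1}\tau$. We have

$$e_{k+1}\le(1+\omega(e_k))\,|J_{\varphi_k}^{-1}|\sqrt{\tau_k},$$

so we can choose $\tau_k$ to ensure $\omega(e_{k+1})\le2^{-k}$. Then $J_{\varphi_k}$ and $J_{\varphi_k}^{-1}$ converge locally uniformly. So do $\varphi_k$, $f_k$ and $\nabla f_k$. The defects tend to zero uniformly, so (3) shows that $\nabla^2f_k$ also converges locally uniformly.

The limit satisfies $\varphi\in C^1$, $f\in C^2$, $E(\varphi,f)=0$, and $|\varphi-\mathrm{id}|+|f|+|\nabla f|\le\tau$. Moreover, $J_\varphi$ is invertible. The first condition on $\tau$ makes $\varphi$ a proper map of $\mathcal X$ into itself, hence a diffeomorphism. Compatibility follows from (4), and the other two conditions give the approximation bounds.

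**Step 2: Choice of $R$.** Let

$$\Psi(y)=\int_{\mathbb R^d}\exp\Bigl(\langle p,y\rangle-\sup_{y'\in\mathcal Y}\langle p,y'\rangle\Bigr)\,dp.$$

This function is smooth on $\mathcal Y$, with $\nabla^2\Psi\succ0$. At a boundary point, the integrand is bounded below on a tube around an outer normal ray. By Fatou's lemma, $\Psi\to\infty$ at $\partial\mathcal Y$, so its sublevel sets are compact.

Take $R=\Theta\circ\Psi$ with $\Theta$ smooth, convex and increasing. Then $\nabla^2R\succeq\Theta'(\Psi)\nabla^2\Psi$, so $g\succ I$ if $\Theta'$ is large and grows fast enough. Apply part (a). Since $|\tilde R-R|\le1$, the sublevel sets of $\tilde R$ are compact.

From now on, $V_u$ and $W_u$ refer to $(\tilde q,\tilde R)$. Let $\Delta=\operatorname{diam}\mathcal Y$. For small $v$, convexity gives

$$\langle\nabla\tilde R(y),v\rangle\le D_{\tilde R}(u\|y)+\tilde R(u+v)-\tilde R(u),\qquad\tilde R(y)\le\tilde R(u)+\Delta|\nabla\tilde R(y)|.$$

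A bound on $D_{\tilde R}(u\|y)$ thus bounds $|\nabla\tilde R(y)|$ and then $\tilde R(y)$. Hence $W_u$ has compact sublevel sets in $\mathcal X$.

**Step 3: Regret.** Fix $u\in\mathcal Y$ and $s\ge1$. Let $\eta=s/T$ and

$$K=\{x:W_u(x)\le W_u(x_1)+s\Delta+1\}.$$

The loss gradients are uniformly bounded on $K$, and $\nabla W_u=V_u$ is uniformly continuous near $K$. For large $T$, a step from any $x_t\in K$ therefore stays in $\mathcal X$ and, by (2), satisfies

$$W_u(x_{t+1})\le W_u(x_t)-\eta r_t+1/T,\qquad r_t:=h_t(\tilde q(x_t))-h_t(u).$$

Since $r_t\ge-\Delta$, induction shows that $x_1,\dots,x_{T+1}\in K$. Summing gives $\sum_tr_t\le(W_u(x_1)+1)T/s$.

For each integer $j\ge1$, take a finite $1/j$-net of $\mathcal Y$. Choose $s_j$ so that the last bound is at most $T/j$ on the net. Then $\mathrm{Reg}_T\le2T/j$ for all $T\ge T_j$, where we may take $T_j$ strictly increasing. Setting $\eta_T=s_j/T$ for $T_j\le T<T_{j+1}$ proves (b). ∎

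## B Proofs for Section 4

### B.1 Lattices and reflections

Fix $\chi\in C_c^\infty((-1,1)^d)$, even in each coordinate, with $\sum_{m\in\mathbb Z^d}\chi(\cdot-m)^2=1$. For a mesh $r$ with $1/r\in\mathbb N$, put $z_m=rm$ and $\chi_m(z)=\chi(z/r-m)$. Number the parity classes of $m$ by *colors* $c(m)\in\{1,\dots,2^d\}$. Distinct cutoffs of the same color have disjoint supports.

Let $\mathcal G$ be the group generated by the reflections in the hyperplanes $\{z\cdot e_i=k\}$, $k\in\mathbb Z$, which we call mirrors. It permutes the lattice points and the cutoffs, and it preserves colors.

A tensor field is *invariant* if pullback by $\mathcal G$ preserves it. If $\gamma\in\mathcal G$ has linear part $Q$, this means $v(\gamma z)=Qv(z)$ for vector fields and $A(\gamma z)=QA(z)Q$ for matrix fields. A map $\varphi$ commutes with $\mathcal G$ exactly when $\varphi-\mathrm{id}$ is invariant. A homeomorphism of $\mathbb R^d$ that commutes with $\mathcal G$ maps every mirror onto itself, and hence maps $[0,1]^d$ onto itself.

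**Lemma 3 (Uniform version of Lemma 2).** *In Lemma 2, suppose that $\Omega=\mathbb R^d$, that $g,\Gamma,J_\varphi,J_\varphi^{-1},f\in C_b^\infty$, that $E$ is uniformly positive definite, and that $\tau$ is constant. Then one can also ensure $\varphi'-\varphi,\ f'\in C_b^\infty$. If $g,\Gamma,J_\varphi,f$ are invariant, then $\varphi'-\varphi$ and $f'$ can be taken invariant.*

*Proof.* Use the lattice partition with a fine mesh, and take $z_0=z_m$ in (5). Steps with the same color and the same index $i$ have disjoint supports and uniformly bounded error constants. We perform them simultaneously with one frequency. There are $d2^d$ such rounds, and each preserves the $C_b^\infty$ hypotheses.

In the invariant case, the stabilizer of $z_m$ is generated by the reflections in the mirrors through $z_m$. Their normals are eigenvectors of $A(z_m)$. At one point of each orbit, choose an orthonormal eigenbasis containing these normals. The stabilizer preserves each basis vector up to sign, so we can transport the basis along the orbit. Formula (5) is unchanged under $\xi\mapsto-\xi$, because $U_1$ is odd and $U_2$ is even. Thus each round is invariant. ∎

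### B.2 Removing all components of the defect at once

Let $A_0=\mathrm{diag}(1,\dots,d)$, and write $\|F\|_\lambda=\sup|F|+\lambda^{-1}\sup|\nabla F|$.

**Lemma 4 (Quantitative stage).** *There are constants $C,C_0\ge1$, depending only on $d$, with the following property. Let $\sigma\ge2C_0$ and $\mu\ge1$ be integers, and let $0<\delta\le\sigma^{-2}$. Suppose a pair on $\mathbb R^d$ satisfies $\sup|J_\varphi-I|\le1/\sigma$ and*

$$\sup|\nabla^2\varphi|+\|\Gamma\|_1\le\sigma\mu\sqrt\delta,\qquad\|E(\varphi,f)-\delta A_0\|_\mu\le\delta/100.\tag{6}$$

*Put $\delta'=C_0\delta/\sigma$ and $\lambda=\sigma^2\mu$. Then there are smooth $\varphi',f'$ that satisfy (6) with $(\delta',\lambda)$ in place of $(\delta,\mu)$, and*

$$|\nabla^j(\varphi'-\varphi)|\le C\sqrt\delta\,\lambda^{j-1},\qquad|\nabla^j(f'-f)|\le C\sqrt\delta\,\lambda^{j-2}\qquad(j=0,1,2).\tag{7}$$

*If $g,\Gamma,J_\varphi,f$ are invariant, so are the increments.*

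*Proof.* In this proof, $O(s)$ denotes a field whose $\|\cdot\|_\lambda$ norm is at most $Cs$, with $C$ depending only on $d$. Thus $O(s)\,O(s')=O(ss')$. Until the last step we use only $\sigma\ge2$ and $\delta'\le\delta/2$, so the constants do not depend on $C_0$. Take the mesh $r=1/(\sigma\mu)$, so that $|\nabla^j\chi_m|\le C_j(\lambda/\sigma)^j$.

**Step 1: Frozen eigenvectors.** Write $E=E(\varphi,f)$ and

$$M_m=E(z_m)-\delta'A_0=\sum_{i=1}^da_{mi}^2\,n_{mi}n_{mi}^\top,$$

with $a_{mi}>0$ increasing in $i$ and $n_{mi}$ orthonormal. This is possible because $M_m$ is within $\delta/100$ of $(\delta-\delta')A_0$. For the same reason, its eigenvalues are at most $C\delta$ and are separated by at least $\delta/4$, and $n_{mi}$ is close to $\pm e_i$. Fix the sign by $n_{mi}\cdot e_i>0$.

On this set of matrices, the eigenvectors are Lipschitz functions of $M_m/\delta$. If the supports of $\chi_m$ and $\chi_{m'}$ meet, (6) gives $|M_m-M_{m'}|\le C\delta\mu r=C\delta/\sigma$. Hence

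$$|n_{mi}-n_{m'i}|\le C/\sigma.\tag{8}$$

The bound $|\nabla E|\le\delta\mu$ also gives

$$\sum_m\chi_m^2M_m=E-\delta'A_0+O(\delta/\sigma).\tag{9}$$

**Step 2: The oscillation.** Put $\lambda_m=c(m)\lambda$ and $\theta_{mi}=\lambda_m\,n_{mi}\cdot(z-z_m)$. Define

$$\psi=-\sqrt2\sum_{m,i}\chi_m\,a_{mi}\,\lambda_m^{-2}\cos\theta_{mi}.$$

Then $\nabla^j\psi=O(\sqrt\delta\,\lambda^{j-2})$ for $j\le2$. A derivative that falls on a cutoff gains a factor $1/\sigma$, so

$$\nabla^2\psi=\sqrt2\sum_{m,i}\chi_ma_{mi}\cos\theta_{mi}\;n_{mi}n_{mi}^\top+O(\sqrt\delta/\sigma).$$

We square this matrix. By (8), for overlapping cells the product $n_{mi}n_{mi}^\top n_{m'j}n_{m'j}^\top$ is $O(1/\sigma)$ if $i\ne j$. It equals $n_{mi}n_{mi}^\top+O(1/\sigma)$ if $i=j$. Therefore

$$(\nabla^2\psi)^2=\sum_{m,m',i,\pm}\chi_m\chi_{m'}\,a_{mi}a_{m'i}\cos(\theta_{mi}\pm\theta_{m'i})\,n_{mi}n_{mi}^\top+O(\delta/\sigma).\tag{10}$$

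The terms with $m=m'$ and the minus sign add up to $\sum_m\chi_m^2M_m$.

**Step 3: The corrector.** Let $\sum'$ run over the remaining terms of (10) with overlapping supports. Distinct overlapping cells have distinct colors, so $|\lambda_m\pm\lambda_{m'}|\ge\lambda$ in each such term. By (8),

$$\frac{\nabla(\theta_{mi}\pm\theta_{m'i})}{\lambda_m\pm\lambda_{m'}}=n_{mi}+O(1/\sigma).$$

Define

$$w=-\frac12{\sum}'\chi_m\chi_{m'}\,a_{mi}a_{m'i}\,\frac{\sin(\theta_{mi}\pm\theta_{m'i})}{\lambda_m\pm\lambda_{m'}}\;n_{mi}.$$

Then $w=O(\delta/\lambda)$ and $J_w=O(\delta)$. The matrix $J_w+J_w^\top$ cancels the remaining terms of (10) up to $O(\delta/\sigma)$. Together with (9), this gives

$$(\nabla^2\psi)^2+J_w+J_w^\top=E-\delta'A_0+O(\delta/\sigma).\tag{11}$$

**Step 4: The new pair.** Let $B$ be the convolution of $J_\varphi^{-\top}$ with a radial mollifier at scale $1/\lambda$. The hypotheses give $|\nabla J_\varphi|+|\nabla J_\varphi^{-\top}|\le C\lambda\sqrt\delta/\sigma$. Consequently

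$$J_\varphi=I+O(1/\sigma),\quad B=I+O(1/\sigma),\quad J_\varphi^\top B=I+O(\sqrt\delta/\sigma),\quad\nabla B=O(\lambda\sqrt\delta/\sigma).$$

Set

$$v=\nabla\psi+w,\qquad\varphi'=\varphi+Bv,\qquad f'=f+2\psi.$$

Since $v=O(\sqrt\delta/\lambda)$ and $J_v=O(\sqrt\delta)$, we obtain $J_{\varphi'}=J_\varphi+BJ_v+O(\delta/\sigma)$, and (7) follows. Using $\delta^{3/2}\le\delta/\sigma$,

$$\begin{aligned}J_{\varphi'}^\top J_{\varphi'}-J_\varphi^\top J_\varphi&=J_v+J_v^\top+J_v^\top J_v+O(\delta/\sigma)\\&=2\nabla^2\psi+(\nabla^2\psi)^2+J_w+J_w^\top+O(\delta/\sigma).\end{aligned}$$

The bound on $\Gamma$ in (6) gives $Hf'-Hf=2\nabla^2\psi+O(\delta/\sigma)$. The terms $2\nabla^2\psi$ cancel in the defect, and (11) yields

$$E(\varphi',f')=\delta'A_0+O(\delta/\sigma).$$

For $C_0$ large, this is the second inequality of (6) for $(\delta',\lambda)$. The first holds for $C_0$ large because

$$\sigma\mu\sqrt\delta+C\lambda\sqrt\delta\le(C+1)\lambda\sqrt\delta\le\lambda\sqrt{C_0\sigma\delta}=\sigma\lambda\sqrt{\delta'}.$$

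Finally, suppose the data are invariant, and let $\gamma\in\mathcal G$ have linear part $Q$. Our sign convention gives $n_{\gamma m,i}=Q_{ii}Qn_{mi}$, and so $\theta_{\gamma m,i}(\gamma z)=Q_{ii}\theta_{mi}(z)$. Hence $\psi$ and $w$ are invariant. So is $B$. ∎

**Proposition 5 (Hölder solutions).** *Let $g,\Gamma\in C_b^\infty$ with $g\succeq2I$, and let $0<\alpha<1/4$ and $\varepsilon>0$. There are pairs $(\varphi_k,f_k)$ on $\mathbb R^d$, and constants $C$ and $\kappa\in(0,1)$, such that*

$$|\varphi_k-\mathrm{id}|+|f_k|+|\nabla f_k|\le\varepsilon,\qquad|J_{\varphi_k}^{\pm1}|\le C,$$

$$|E(\varphi_k,f_k)|\le C\kappa^k,\qquad|\nabla^2\varphi_k|\le C\kappa^{-k(1-\alpha)/(2\alpha)}.\tag{12}$$

*The sequence $(\varphi_k-\mathrm{id},f_k)$ converges in $C^{1,\alpha}(\mathbb R^d)\times C^2(\mathbb R^d)$, and the limit $(\varphi,f)$ of the pairs has zero defect. The maps $\varphi_k$ and $\varphi$ are diffeomorphisms of $\mathbb R^d$. If $g$ and $\Gamma$ are invariant, they commute with $\mathcal G$.*

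*Proof.* **Step 1: Constants.** Since $2\alpha<1/2$, we can choose an integer $\sigma\ge2C_0$ such that $\kappa=C_0/\sigma$ satisfies

$$\kappa^{1/2}\sigma^{2\alpha}<1.\tag{13}$$

With $C$ from (7), choose $\delta_0\le\min\{\sigma^{-2},1/(2d)\}$ so small that $C\sum_{k\ge0}(\delta_0\kappa^k)^{1/2}\le1/\sigma$.

**Step 2: Initialization.** Let $\Lambda=(I+\delta_0A_0)^{1/2}$. The pair $(z\mapsto\Lambda z,\,0)$ has defect at least $I/2$. Apply Lemma 3 with tolerance $\tau\le\varepsilon/2$, and write the result as $(\Lambda\varphi_0,f_0)$.

Then $\varphi_0$ is a local diffeomorphism within $\tau$ of the identity, hence a diffeomorphism. Write $J=J_{\varphi_0}$. By Lemma 2, the bound on $J^{-1}$ is independent of $\tau$, and

$$|g+Hf_0-J^\top\Lambda^2J|\le\tau.$$

We pass to the coordinates $\varphi_0(z)$ by defining

$$\hat g\circ\varphi_0=J^{-\top}(g+Hf_0)J^{-1},\qquad(\hat HF)\circ\varphi_0=J^{-\top}H(F\circ\varphi_0)J^{-1}.$$

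By the chain rule, $\hat HF=\nabla^2F-\sum_k\hat\Gamma^k\partial_kF$, with $\hat g,\hat\Gamma\in C_b^\infty$. The corresponding defect $\hat E$ satisfies

$$E(\Phi\circ\varphi_0,\;f_0+F\circ\varphi_0)=J^\top\bigl(\hat E(\Phi,F)\circ\varphi_0\bigr)J.\tag{14}$$

Fix $\tau$ so small that $|\hat g-I-\delta_0A_0|\le\delta_0/200$. For every large integer $\mu_0$, the pair $(\Phi_0,F_0)=(\mathrm{id},0)$ then satisfies (6) for the data $\hat g,\hat\Gamma$ and parameters $(\delta_0,\mu_0)$.

**Step 3: Iteration.** Apply Lemma 4 repeatedly, with $\delta_k=\delta_0\kappa^k$ and $\mu_k=\mu_0\sigma^{2k}$, to obtain $(\Phi_k,F_k)$. The condition $|J_{\Phi_k}-I|\le1/\sigma$ persists by the choice of $\delta_0$. Interpolating in (7) gives

$$[J_{\Phi_{k+1}}-J_{\Phi_k}]_{C^\alpha}\le C\sqrt{\delta_k}\,\mu_{k+1}^\alpha,$$

which is summable by (13). Also by (7), the functions $F_k$ converge in $C^2$, and $|\Phi_k-\mathrm{id}|+|F_k|+|\nabla F_k|\le C/\mu_0$.

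Set $\varphi_k=\Phi_k\circ\varphi_0$ and $f_k=f_0+F_k\circ\varphi_0$, with $\mu_0$ large enough for the bound by $\varepsilon$. The first estimate in (12) follows from (6) and (14). The second follows from $|\nabla^2\Phi_k|\le\sigma\mu_k\sqrt{\delta_k}$ and $\sigma^2\le\kappa^{-1/(2\alpha)}$. The maps and their limit are proper local diffeomorphisms, hence diffeomorphisms. Every operation preserves invariance. ∎

### B.3 Regret from an approximate potential

**Lemma 6.** *Let $\mathcal X$ be compact. Let $q$ be a $C^1$ diffeomorphism on the $\rho$-neighborhood $U$ of $\mathcal X$, with $q(\mathcal X)=\mathcal Y$ convex and $|J_q|\le G$ on $\mathcal X$. Fix $u\in\mathcal Y$ and $\alpha\in(0,1]$. Suppose that $W\in C^1(U)$ and that, on $U$,*

$$|\nabla W-V_u|\le\beta,\qquad|V_u(x)-V_u(x')|\le K|x-x'|^\alpha.$$

*If $2\eta G<\rho$, then OGD satisfies*

$$\sum_{t=1}^T\bigl(h_t(q(x_t))-h_t(u)\bigr)\le\frac{\max_{\mathcal X}W-\min_{\mathcal X}W}{\eta}+2GT\bigl(\beta+2K(2\eta G)^\alpha\bigr).$$

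*Proof.* Write $x_t-\eta\nabla\ell_t(x_t)=x_{t+1}+\nu$. Since $x_t$ is feasible, $|\nu|\le\eta G$ and $|x_{t+1}-x_t|\le2\eta G$.

The preimage of the segment from $q(x_{t+1})$ to $u$ is a curve in $\mathcal X$ with initial velocity $-V_u(x_{t+1})$. Since $x_{t+1}$ is a nearest point, $\langle\nu,V_u(x_{t+1})\rangle\ge0$. Therefore

$$\begin{aligned}W(x_{t+1})-W(x_t)&\le\langle V_u(x_{t+1}),x_{t+1}-x_t\rangle+2\eta G\bigl(\beta+K(2\eta G)^\alpha\bigr)\\&\le-\eta\langle V_u(x_t),\nabla\ell_t(x_t)\rangle+2\eta G\bigl(\beta+2K(2\eta G)^\alpha\bigr).\end{aligned}$$

Sum over $t$ and use (2). ∎

### B.4 Proof of Theorem 2

It suffices to consider small $\varepsilon$ and large $T$.

**Part (a).** Take $R$ to be a large multiple of $|y|^2$, so that $g\succeq2I$ on a neighborhood of $\mathcal X$ where $q$ is a diffeomorphism. Let $0\le\zeta\le1$ be a smooth cutoff, compactly supported there and equal to one on the $3\varepsilon$-neighborhood of $\mathcal X$. Apply Proposition 5 to $\zeta g+2(1-\zeta)I$ and $\zeta\Gamma$. Set

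$$\tilde{\mathcal X}=\varphi(\mathcal X),\qquad\tilde q=q\circ\varphi^{-1},\qquad\tilde R=R+f\circ q^{-1}.$$

Then $|\tilde q^{-1}-q^{-1}|\le\varepsilon$. If $x$ is within $\varepsilon$ of $\tilde{\mathcal X}$, then $\zeta=1$ at $z=\varphi^{-1}(x)$, so (4) gives compatibility at $x$. At such points, the fields associated with $(\tilde q,\tilde R)$ are

$$\begin{aligned}V_u(x)&=J_\varphi(z)\,J_q(z)^{-1}(q(z)-u),\\W_u(x)&=D_R(u\|q(z))+f(q^{-1}(u))-f(z)+\bigl\langle\nabla f(z),J_q(z)^{-1}(q(z)-u)\bigr\rangle.\end{aligned}\tag{15}$$

Thus $W_u$ is bounded and $V_u$ is bounded in $C^\alpha$, uniformly in $u\in\mathcal Y$. Lemma 6 with $\beta=0$ gives $\mathrm{Reg}_T\le C(\eta^{-1}+\eta^\alpha T)$, which proves (a).

**Part (b).** Use $(\varphi_k,f_k)$ in place of $(\varphi,f)$. By (2), (4), (12) and (15), Lemma 6 applies with Hölder exponent $1$ and gives

$$\mathrm{Reg}_T\le C\bigl(\eta^{-1}+\kappa^kT+\kappa^{-k(1-\alpha)/(2\alpha)}\,\eta T\bigr),$$

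with $C$ independent of $k$. Choose $k$ so that $\kappa^k$ is within a factor $\kappa$ of $T^{-2\alpha/(1+3\alpha)}$. All three terms are then $O(T^{(1+\alpha)/(1+3\alpha)})$.

**Part (c).** A diffeomorphism of the cube permutes its faces and preserves their incidences. After composing $q$ with a symmetry of the cube, we may assume that it maps each facet onto itself. Extend it to a Lipschitz map of $\mathbb R^d$ by requiring $q\circ\gamma=\gamma\circ q$ for $\gamma\in\mathcal G$.

Fix $z$ in the cube, let $S$ be the set of indices of its integer coordinates, and let $J$ be the Jacobian at $z$ from within the cube. For $i\in S$, the $i$th row of $J$ is a positive multiple of $e_i^\top$, since $q_i$ is constant on the corresponding facet. The one-sided Jacobians at $z$ are the matrices $QJQ$, where $Q$ changes signs of coordinates in $S$. They are block triangular with the same invertible diagonal blocks, so all their convex combinations are invertible.

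Let $q_*$ be a radial mollification of $q$. As the scale tends to zero and $z'\to z$, the matrices $J_{q_*}(z')$ accumulate in this convex hull. By compactness and symmetry, $J_{q_*}$ is everywhere invertible at all sufficiently small scales. The map $q_*$ commutes with $\mathcal G$, and $q_*-\mathrm{id}$ is periodic. Hence $q_*$ is a smooth diffeomorphism of $\mathbb R^d$ preserving the cube. On the cube, $q_*^{-1}$ is uniformly as close to $q^{-1}$ as we wish.

For $q_*$ and a large multiple $R$ of $|y|^2$, the fields $g$ and $\Gamma$ are invariant and belong to $C_b^\infty$, with $g\succeq2I$. Repeat parts (a) and (b) without the cutoff. The maps $\varphi_k$ and $\varphi$ commute with $\mathcal G$, so they preserve the cube. ∎

## C Proof of Theorem 3

**Step 1: The coefficients are bounded.** Let $y=q(z)$, and let $\Pi$ be the orthogonal projection onto $\mathcal X$. Products and quotients of vectors are taken coordinatewise. For $v\in\mathcal X$, put $\bar v=v-\langle y,v\rangle\mathbf 1$. Direct differentiation gives

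$$J_qv=y\bar v,\qquad\nabla^2q[v,v]=J_q\,\Pi(\bar v^2),\qquad J_q^{-1}(y-u)=-\Pi(u/y).$$

The derivative of the last field is the bilinear form $\langle u/y,vv'\rangle-\langle u/y,v'\rangle\langle y,v\rangle$ on $\mathcal X$. It is symmetric only when $\Pi(u/y)$ and $\Pi y$ are parallel. For $n\ge3$ this fails for some $u$ and $y$, so softmax is incompatible.

Take $R(y)=-2\sum_i\log y_i$. Then

$$g[v,v]=2|\bar v|^2\ge2|v|^2,\qquad\Gamma[v,v]=\Pi(\bar v^2).$$

These fields and all their derivatives are polynomials in $y$, so they belong to $C_b^\infty$. Apply Proposition 5 with tolerance $\min\{\varepsilon,1\}/2$, and put $\tilde q=q\circ\varphi^{-1}$. This map is compatible and has a bounded Jacobian. Since $|\nabla\log q_i|\le2$, it satisfies the stated multiplicative bounds.

**Step 2: The potential controls the discretization error.** Fix $u\in\mathcal Y$, and let $Z(x)=\sum_iu_i/\tilde q_i(x)$. By (15), $V_u(x)=-J_\varphi(z)\Pi(u/y)$, where $z=\varphi^{-1}(x)$ and $y=\tilde q(x)$. Each $\log\tilde q_i$ is globally Lipschitz, and $J_\varphi$ is bounded in $C^\alpha$. Hence

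$$|V_u(x')-V_u(x)|\le C\,Z(x)\,|x'-x|^\alpha\qquad\text{for }|x'-x|\le1.$$

The inequality $2(s-1-\log s)\ge s-2$ gives $D_R(u\|y)\ge Z-2n$. Since $|f|,|\nabla f|\le1/2$, formula (15) yields $W_u\ge Z/2-2n-1$. As $W_u\ge0$, we conclude that $Z\le C(1+W_u)$, uniformly in $u$.

**Step 3: Regret.** Write $W_t=W_u(x_t)$ and $r_t=h_t(\tilde q(x_t))-h_t(u)\ge-2$. For large $T$, Step 2 and (2) give

$$W_{t+1}\le W_t-\eta r_t+C\eta^{1+\alpha}(1+W_t).\tag{16}$$

Our stepsize satisfies $\eta^{1+\alpha}T\le1$. The discrete Grönwall inequality therefore gives $1+W_t\le C(1+W_1+\eta T)$ for $t\le T$. Summing (16),

$$\sum_{t=1}^Tr_t\le C\Bigl(\frac{1+W_1}{\eta}+\eta^{1+\alpha}T^2\Bigr).$$

Mixing any comparator with the uniform distribution, with weight $1/T$, changes its total loss by at most $2$. We may thus assume $u_i\ge1/(nT)$ for all $i$, in which case (15) gives $W_1=O(\log T)$. With $\eta=T^{-2/(2+\alpha)}$, both terms are $O(T^{2/(2+\alpha)}\log T)$. ∎
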